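# Ranking with Oracle Partitions: The Exact Rate of CART in Depth, with Applications to Symbolic Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based methods are used to search large dictionaries for a symbolic feature that orders the data as the response does. When such a feature is present, every noiseless CART split is an oracle partition, the best of all divisions of its node. We ask how well the resulting tree ranks, and find that the answer is governed by the silver ratio. For responses in $[0,1]$, the worst-case ranking regret at depth $K$ has exact order $(\sqrt2-1)^{K/2}$. Median splits on the same feature achieve $O(4^{-K})$, so oracle partitions can need more than three times the depth. We extend this result in two directions. (i) The squared error is at most $\frac12(0.456)^K$ and can be as large as $c(0.414)^K$. The best earlier upper bound known to us is $O(0.630^K)$. (ii) The ranking bound survives noise, arbitrary competing features and imperfect concordance. The best feature enters through the fourth root of its concordant divergence, and this exponent cannot be improved.

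## 1 Introduction

### 1.1 Trees with a concordant feature

Symbolic regression generates many transformations of a few inputs, and tree-based methods have proved effective at screening them (Ye et al., 2021). Luo and Li (2024) explain this success through ranking. The best division of a node, which they call the *oracle partition*, cuts the sorted responses. A feature can realize this cut when its order agrees with that of the responses, and their *concordant divergence* $\mathcal T_0$ measures the disagreement.

This explanation concerns one node at a time. Suppose that the search has succeeded, so that the dictionary contains a feature with $\mathcal T_0=0$ and CART makes an oracle partition at every node. **How well does the whole tree rank?**

We determine the worst case up to a constant factor. Put
$$\rho=\sqrt2-1,$$
the reciprocal of the silver ratio. For responses in $[0,1]$, every oracle tree of depth $K$ has ranking regret at most $\rho^{K/2}\approx0.644^K$. Some responses force regret at least $c\rho^{K/2}$. The proof attaches to each node the product of two weighted measures of its lower and upper tails. An oracle partition shrinks this product by the factor $\rho$ in each child.

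Section 2 introduces oracle trees and their gain profiles. Section 3 studies one split. Section 4 gives the exact ranking rate and the bounds on squared error. Section 5 treats noisy responses and features with positive divergence, and Section 6 lists what remains open. Proofs are in the appendices.

### 1.2 Rates in depth for CART

For additive signals of bounded variation, Klusowski and Tian (2024) bound the approximation error of CART (Breiman et al., 1984) by $O(1/K)$. Luo and Li (2024) combine this with an inequality of Cossock and Zhang (2006), which bounds ranking regret by root mean squared error. The resulting guarantee decays polynomially in $K$, and hence only logarithmically in the sample size $N$.

For monotone signals, Klusowski (2020) shows that a split removes at least a fraction of order $1/\log N$ of the impurity. Geometric rates that do not depend on $N$ follow under a sufficient impurity decrease condition, which assumes that a fixed fraction is removed (Chi et al., 2022; Mazumder and Wang, 2023). We make no such assumption. Our lower bound uses unbalanced splits. Unlike the end cuts studied by Cattaneo et al. (2022), these occur without noise.

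### 1.3 Recursive splitting of one variable

An oracle partition is the optimal two-group solution of Fisher (1958), or the optimal two-level quantizer of Lloyd (1982). Repeated splitting of a random variable defines a martingale, as in the construction of Simons (1970), who splits at the mean.

The closest work is Zhang and Luo (2025, Appendix A). They study uniform rates for such martingales, including the variance-minimizing one, which is the population version of our oracle tree. Their squared-error bound for it has order $2^{-2K/3}\approx0.630^K$. This corresponds to ranking regret $O(0.794^K)$, and we know of no better earlier bound for either loss.

We use the classical relation between Gini's mean difference and the areas under Lorenz and concentration curves (Yitzhaki and Schechtman, 2013). Viewing recursive splitting as polygonal approximation of a concave curve is also familiar, from the sandwich algorithm (Rote, 1992) and from ranking trees (Clémençon and Vayatis, 2009). Those methods use other splitting rules.

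## 2 Oracle Trees

### 2.1 Notation

We observe
$$y_i=f_i+\epsilon_i,\qquad f_i=f(\boldsymbol x_i)\in[0,1],\qquad i\in[N]=\{1,\dots,N\},$$
where $N\ge5$, the inputs are fixed and arbitrary, and the errors are independent $\mathcal N(0,\sigma^2)$. We call the $f_i$ *scores*. The dictionary consists of real-valued feature mappings $\theta_1,\dots,\theta_q$. Until Section 5 we take $\sigma=0$.

For a function $g$ with values $g_i=g(\boldsymbol x_i)$, the *ranking regret* is
$$\mathcal R(g)=\frac{2}{N(N-1)}\sum_{i<j}\Big\{|f_j-f_i|-(f_j-f_i)\operatorname{sgn}(g_j-g_i)\Big\},\tag{1}$$
with $\operatorname{sgn}0=0$. Every summand is nonnegative.

Formula (1) covers two quantities of Luo and Li (2024). For a feature $g$, it is the divergence $\mathcal T_0(g)$ computed from the scores. For a fitted function $g$, it is the loss $\boldsymbol T(r_B)-\boldsymbol T(r_g)$ against the Bayes ranking, averaged over uniformly random tie-breaking. Any other tie-breaking at most doubles this loss.

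We call $\theta$ *concordant* if $\mathcal R(\theta)=0$, that is, if $f_i<f_j$ implies $\theta(\boldsymbol x_i)<\theta(\boldsymbol x_j)$.

### 2.2 Recursive partitions

A node is a nonempty set $A\subset[N]$. It has mass $P_A=|A|/N$, mean score $\mu_A$, and sum of squares $SS(A)=N^{-1}\sum_{i\in A}(f_i-\mu_A)^2$. We label a partition $(L,R)$ of $A$ into two nodes so that $\mu_L\le\mu_R$. Its *gain* is
$$SS(A)-SS(L)-SS(R)=\frac{P_LP_R}{P_A}(\mu_R-\mu_L)^2 .$$

An *oracle partition* maximizes the gain over all partitions of $A$. An *oracle tree of depth $K\ge1$* starts from $[N]$ and applies an oracle partition to every node of depth less than $K$ whose scores are not constant.

CART considers only the *candidate* partitions obtained by thresholding one feature. It maximizes the gain computed from $y$. It stops at depth $K$, or earlier if no candidate has positive gain. In both constructions, ties between gains may be resolved arbitrarily. We write $\hat g_K$ for the function that assigns to each leaf its mean response.

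### 2.3 The gain profile

Let $f_A^\uparrow$ be the increasing rearrangement of the scores in $A$. It is a step function on $[0,P_A]$ with steps of width $1/N$. Define
$$S_A(u)=\int_0^u(\mu_A-f_A^\uparrow),\qquad e_A(u)=\sqrt{\frac{u(P_A-u)}{P_A}},\qquad o_A(u)=\frac{u}{P_A-u}.$$
The curve $S_A$ is concave, piecewise linear and zero at both ends. Its *breakpoints* are the masses of the proper nonempty sets $\{i\in A:f_i\le c\}$.

For $U\subset A$, put $s_A(U)=N^{-1}\sum_{i\in U}(\mu_A-f_i)$. Then $s_A(U)\le S_A(P_U)$. A partition $(L,R)$ has gain $z^2$, where
$$z=\frac{s_A(L)}{e_A(P_L)},\qquad z^2=s_A(L)(\mu_R-\mu_L).\tag{2}$$
Since $e_A$ is strictly concave, we have the following fact.

> **(F)** If $z>0$ and $S_A\le ze_A$ at every breakpoint, then $S_A<ze_A$ at every other point of $(0,P_A)$.

Consequently, the oracle gain is $\sup(S_A/e_A)^2$, and every oracle partition of a nonconstant node thresholds the scores. A concordant feature realizes all such partitions. Thus noiseless CART builds an oracle tree whenever its dictionary contains a concordant feature.

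We also need an area formula. List the elements of $A$ in any order $i_1,\dots,i_n$. The polygon through the points $(k/N,\,s_A(\{i_1,\dots,i_k\}))$, $0\le k\le n$, has signed area
$$\frac1{N^2}\sum_{k=1}^n(n-k)(\mu_A-f_{i_k})=\frac1{2N^2}\sum_{k<l}(f_{i_l}-f_{i_k}).\tag{3}$$
For the increasing order, this polygon is $S_A$. The pairs inside a leaf $A$ therefore contribute
$$\frac{4N}{N-1}\int_0^{P_A}S_A\le5\int_0^{P_A}S_A\tag{4}$$
to $\mathcal R(\hat g_K)$.

## 3 Contraction at Local Splits

The constant $\rho$ already appears in a node with three values.

**Example 1 (Two light blocks).** Suppose that almost all of a node lies at $0$, and that two blocks of small mass $w$ lie at $d>d'>0$. Removing the outer block gains about $wd^2$. Removing both gains about $w(d+d')^2/2$. As $w\to0$, the outer block is removed alone if $d'<\rho d$, and both are removed if $d'>\rho d$.

This suggests that one split may shorten a tail only by the factor $\rho$. With two tails taking turns, the width of the node would shrink by $\rho$ every two levels. The results below confirm this rate and exclude any slower one.

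For later use we allow a *slack* $\eta\ge0$, which is zero in Section 4. Put $\gamma=1/(2\sqrt2)$. With suprema over $0<u<P_A$, define
$$Z_A(u)=\frac{(S_A(u)-\eta)_+}{e_A(u)},\qquad \zeta(A)=\sup Z_A,$$
$$\alpha(A)=\sup Z_A\,o_A^{-\gamma},\qquad\beta(A)=\sup Z_A\,o_A^{\gamma},\qquad\Phi(A)=\alpha(A)\beta(A).$$
These quantities are finite because $\gamma<1/2$. When $\eta=0$, the oracle gain is $\zeta(A)^2$. The factor $\alpha$ emphasizes the lower tail and $\beta$ the upper tail. The reflection $f\mapsto1-f$ exchanges them and preserves $\zeta$ and $\Phi$.

**Lemma 2 (Profile of a child).** *Let $(L,R)$ be any partition of $A$, let $z$ be as in (2), and put $p=P_L/P_A$. For $0<v<P_R$, set $u=P_L+v$ and $t=o_R(v)/p$. Then*
$$o_A(u)=\frac{p(1+t)}{1-p},\qquad Z_R(v)\le\frac{\big(\sqrt{1+t}\,Z_A(u)-z\big)_+}{\sqrt t}.$$
*If $\eta=0$ and no score in $L$ exceeds a score in $R$, then*
$$Z_A(u)=\frac{\sqrt t\,Z_R(v)+z}{\sqrt{1+t}}.\tag{5}$$

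*Proof.* See Appendix A.

Call a partition of $A$ *$\eta$-oracle* if $z\ge\zeta(A)$, or equivalently if $S_A\le ze_A+\eta$ everywhere. The $0$-oracle partitions are exactly the oracle partitions.

**Proposition 3 (Contraction).**

1. *Every node satisfies $\zeta(A)^2\le\Phi(A)$, and $\Phi([N])\le1/4$.*
2. *Let $A'$ be either child in an $\eta$-oracle partition of $A$ with gain $z^2$. Then $\zeta(A')\le\zeta(A)$. If $z>0$, then*
$$(1-\eta/z^2)\,\Phi(A')\le\rho\,\Phi(A).$$
3. *If $A$ is reached from $[N]$ by $K\ge1$ successive $\eta$-oracle partitions, then*
$$\zeta(A)^2\le\tfrac14\rho^K+K\eta .$$

*Proof.* See Appendix B.

The proportion $p$ cancels from the product $\alpha\beta$. For this reason the proposition needs no balance condition on the splits.

## 4 Global Rankings with Oracle Trees

Our main result says that this contraction gives the exact worst-case rate.

**Theorem 4 (Exact rate of ranking).** *There are absolute constants $c,C>0$ such that the following hold for every $K\ge1$.*

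1. *For all scores in $[0,1]$, every oracle tree of depth $K$ satisfies*
$$\mathcal R(\hat g_K)\le(\sqrt2-1)^{K/2},$$
*and each of its leaves has oracle gain at most $\frac14(\sqrt2-1)^K$.*
2. *For every $N\ge CK^6$ there are distinct scores in $[0,1]$ for which every oracle tree of depth $K$ satisfies*
$$\mathcal R(\hat g_K)\ge c\,(\sqrt2-1)^{K/2}$$
*and has a leaf with oracle gain at least $c(\sqrt2-1)^K$.*

*Proof.* See Appendix C.

**Remark 5 (Comparison with median splits).** Suppose that the scores are distinct, and split every node at the median of the concordant feature. Each leaf then has at most $n=\lceil N/2^K\rceil$ points, and the score ranges of the leaves sum to at most one. The regret is at most
$$\frac{n(n-1)}{N(N-1)}\le2\cdot4^{-K}.$$
To reach the same worst-case accuracy, oracle partitions need asymptotically $4\log2/\log(1+\sqrt2)\approx3.15$ times this depth.

The bound on gains also determines when an oracle tree has finished sorting.

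**Corollary 6 (Depth of perfect ranking).** *Suppose that unequal scores differ by at least $\varepsilon$. Then every oracle tree of depth*
$$K>\log_{1+\sqrt2}\frac{N}{2\varepsilon^2}$$
*has zero regret. Conversely, for every $K\ge2$ there are scores for which the right side is $K+O(\log K)$ and the regret at depth $K$ is positive.*

*Proof.* See Appendix C.

We next turn to regression. The rate is exact for the worst leaf and lies in a narrow range for the whole tree.

**Theorem 7 (Squared error).** *For scores in $[0,1]$, the leaves $A$ of an oracle tree of depth $K$ satisfy*
$$\max_A SS(A)\le\frac{\rho^K}{\sqrt2},\qquad\sum_A SS(A)\le\frac12\Big(\frac\rho2\Big)^{K/2}\le\frac12\,(0.456)^K .$$
*For the scores in Theorem 4(2), both quantities are at least $c\rho^K$.*

*Proof.* See Appendix D.

The proofs of the upper bounds use only the rearrangements $f_A^\uparrow$. They therefore apply to any distribution on $[0,1]$, and in particular to the martingale studied by Zhang and Luo (2025). The lower bound shows that oracle trees miss the rate $4^{-K}$, which $2^K$ intervals of equal length attain.

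## 5 Noise and Concordant Divergence

We now allow $\sigma\ge0$ and an arbitrary dictionary. All node quantities are still computed from the scores $f_i$, while CART sees only the responses $y_i$. It may split on any feature, so its nodes need not be intervals of scores. The quality of the dictionary is
$$\delta=\min_{1\le k\le q}\min\{\mathcal R(\theta_k),\mathcal R(-\theta_k)\}.$$

For a feature $\theta$, let $C_{A,\theta}$ be the polygon through the points $(P_U,s_A(U))$, where $U$ ranges over the sets $\{i\in A:\theta(\boldsymbol x_i)\le c\}$, including $\emptyset$ and $A$. One global divergence controls this polygon in every node.

**Lemma 8 (Divergence controls the slack).** *For every node $A$ and feature $\theta$,*
$$0\le S_A-C_{A,\theta}\le\tfrac12\sqrt{\mathcal R(\theta)} .$$

*Proof.* See Appendix E.

**Theorem 9 (Ranking with an arbitrary dictionary).** *Let $\hat g_K$ be fitted by CART with depth $K\ge1$, and put*
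$$\xi=2\sigma\sqrt{\frac{K\log(2Nq)}{N}},\qquad\eta=\tfrac12\sqrt\delta+\sqrt2\,\xi .$$
*With probability at least $1-1/N$, and surely when $\sigma=0$,*
$$\mathcal R(\hat g_K)\le(\sqrt2-1)^{K/2}+5\sqrt{K\eta}+5\cdot2^{K/2}\xi .$$

*Proof.* See Appendix F.

For $\sigma=\delta=0$ this is the regret bound of Theorem 4, with the same leading constant. Now choose $K=\lceil\frac12\log_{1+\sqrt2}N\rceil$. Then $\rho^{K/2}\le N^{-1/4}$ and $2^{K/2}\le\sqrt2N^{1/4}$, which gives the next statement.

**Corollary 10.** *For this depth and an absolute constant $C$, with probability at least $1-1/N$,*
$$\mathcal R(\hat g_K)\le C\Big\{\delta^{1/4}\sqrt{\log N}+(1+\sigma)\,N^{-1/4}\log(2Nq)\Big\}.$$

With a concordant feature, this replaces the logarithmic guarantee of Luo and Li (2024) by a polynomial one. Their theorem also covers additive signals for which no single feature is nearly concordant, and ours gives no useful bound there.

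Ranking directly by the best feature has regret $\delta$, so the term $\delta^{1/4}$ may look wasteful. The following example shows that CART can incur it.

**Example 11 (The fourth root is necessary).** Fix $K$, take $\sigma=0$, and let $N\to\infty$ through even integers. Give $N/2$ points the score $0$, give $K$ outliers the score $1$, and give the remaining points the score $N^{-1/2}$.

The dictionary contains the indicator of each outlier and one further feature $\theta$. This feature equals $0$ on the zero scores, equals $2$ on the outliers and on $4K^2$ of the points with score $N^{-1/2}$, and equals $1$ elsewhere. Hence
$$0<\delta\le\mathcal R(\theta)\le\frac{8K^3}{N(N-1)} .$$

Consider a node containing all the other points and $j$ outliers, where $1\le j\le K$. Removing one outlier gains $(1+o(1))/N$. The two cuts on $\theta$ gain
$$\frac{1/4+o(1)}N\qquad\text{and}\qquad\frac1N\Big(\frac{j^2}{4K^2+j}+o(1)\Big)\le\frac{1/4+o(1)}N .$$
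CART therefore spends its $K$ levels on the outliers and leaves all other points tied. For large $N$,
$$\mathcal R(\hat g_K)=(\tfrac12+o(1))N^{-1/2}\ge\tfrac14K^{-3/4}\delta^{1/4}.$$

## 6 Discussion and Future Work

A concordant feature makes every local decision optimal and guarantees geometric decay of the ranking regret. The worst-case rate is nevertheless much slower than that of median splits. It arises when the tree removes light blocks from alternate tails while most observations remain tied. This is a worst-case construction, and we have not optimized its constants.

Three questions remain. First, we have not determined the exponential rate of the total squared error, which Theorem 7 places between $0.414$ and $0.456$. Second, we do not claim that the noise terms or the polynomial factors in $K$ in Theorem 9 are sharp. Third, the results concern stopping at a fixed depth. Stopping rules affect the regression performance of CART substantially (Xu et al., 2026), and their effect on ranking deserves a similar analysis.

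## Appendices

### A Proof of Lemma 2

Write $P=P_A$ and $s=s_A(L)$. The set $L$ and the lowest mass $v$ of $R$ together form a portion of $A$ of mass $u$, in which one observation may count fractionally. The lowest such portion maximizes the integral of $\mu_A-f$. Hence
$$s+\int_0^v(\mu_A-f_R^\uparrow)\le S_A(u),$$
with equality if no score in $L$ exceeds a score in $R$. Since $\mu_R-\mu_A=s/P_R$ and $P_R-v=P-u$, this reads
$$S_R(v)\le S_A(u)-s\,\frac{P-u}{P_R}.\tag{6}$$

Next,
$$1+o_A(u)=\frac P{P-u}=\frac{1+o_R(v)}{1-p}.$$
Substituting $o_R(v)=pt$ gives the formula for $o_A(u)$.

Put $\kappa=(P-u)\sqrt{p/((1-p)P)}$. The identity $e_A(u)=(P-u)\sqrt{o_A(u)/P}$, its analogue for $R$, and (2) give
$$e_A(u)=\kappa\sqrt{1+t},\qquad e_R(v)=\kappa\sqrt t,\qquad s\,\frac{P-u}{P_R}=\kappa z .$$
Subtract $\eta$ from both sides of (6) and divide by $\kappa\sqrt t$. This proves the inequality. The equality case of (6), with $\eta=0$, gives (5). ∎

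### B Proof of Proposition 3

Define
$$h(t)=\frac{\sqrt{1+t}-1}{\sqrt t},\qquad t>0 .$$
The function $a\mapsto\log h(e^a)$ has derivative $\frac12(1+e^a)^{-1/2}$, and its second derivative lies in $[-\frac14,0]$. At $a=0$ its value is $\log\rho$ and its derivative is $\gamma$. Thus $h$ is increasing, $h\le1$, and
$$\rho\,t^\gamma e^{-(\log t)^2/8}\le h(t)\le\rho\,t^\gamma .\tag{7}$$

**Part 1.** The first claim follows from $Z_A^2=(Z_Ao_A^{-\gamma})(Z_Ao_A^\gamma)$.

At the root, omit the subscripts. The scores lie in $[0,1]$, so $S(u)\le\min\{\mu u,(1-\mu)(1-u)\}$. Therefore
$$Z\le\min\{\mu\,o^{1/2},(1-\mu)\,o^{-1/2}\}.$$
A minimum is at most any weighted geometric mean. The weights $\frac12\pm\gamma$ give
$$\alpha\le\mu^{1/2+\gamma}(1-\mu)^{1/2-\gamma},\qquad\beta\le\mu^{1/2-\gamma}(1-\mu)^{1/2+\gamma}.$$
Their product is at most $\mu(1-\mu)\le1/4$.

**Part 2.** By reflection it suffices to treat $A'=R$. Use the notation of Lemma 2. Since $z\ge Z_A(u)$, that lemma gives
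$$Z_R(v)\le h(t)Z_A(u).$$
In particular, $\zeta(R)\le\zeta(A)$. By (7) and $o_R(v)=pt$,
$$Z_R(v)\,o_R(v)^{-\gamma}\le\rho t^\gamma z\,(pt)^{-\gamma}=\rho zp^{-\gamma}.$$
Since $h\le1$ and $o_R(v)\le p(1+t)=(1-p)o_A(u)$,
$$Z_R(v)\,o_R(v)^\gamma\le(1-p)^\gamma\beta(A).$$
Taking the two suprema and multiplying yields
$$\Phi(R)\le\rho\,z\,o_A(P_L)^{-\gamma}\beta(A).\tag{8}$$

Suppose that $z>0$. By (2), $s_A(L)\ge z^2$, so
$$Z_A(P_L)\ge\frac{s_A(L)-\eta}{e_A(P_L)}\ge z\,(1-\eta/z^2).$$
Hence $(1-\eta/z^2)\,z\,o_A(P_L)^{-\gamma}\le\alpha(A)$. Together with (8), this proves the claim when $z^2>\eta$. Otherwise its left side is nonpositive and the claim is trivial.

**Part 3.** Write $\zeta=\zeta(A)$. We may assume that $\zeta^2>\eta$. By Part 2, every split on the path to $A$ has $z\ge\zeta$. Bernoulli's inequality and Parts 1 and 2 now give
$$\zeta^2-K\eta\le(1-\eta/\zeta^2)^K\zeta^2\le(1-\eta/\zeta^2)^K\Phi(A)\le\tfrac14\rho^K .\qquad∎$$

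### C Proofs of Theorem 4 and Corollary 6

Throughout this appendix, $\eta=0$.

**Upper bound.** A leaf of depth less than $K$ has constant scores. By Proposition 3, every leaf therefore satisfies $\zeta(A)\le\frac12\rho^{K/2}$. This is the bound on gains.

Oracle partitions threshold the scores, so pairs in different leaves contribute nothing to (1). Since $\int_0^{P_A}e_A=\frac\pi8P_A^{3/2}$, inequality (4) gives
$$\mathcal R(\hat g_K)\le\frac{5\pi}{16}\rho^{K/2}\sum_AP_A^{3/2}\le\rho^{K/2}.$$

**Lower bound.** We add $n=K+1$ light blocks to a heavy central block, alternating between its two sides. Equal masses would have to be $O(1/K)$ and would cost a polynomial factor. We instead let the masses vary slowly, keeping the first and last bounded away from zero. The scores are rescaled to $[0,1]$ at the end. Neither (F) nor Lemma 2 uses their range.

*Step 1: the construction.* Let $B\ge11$ be a constant integer, and assume $N\ge(B+n)^6$. For $1\le k\le n$, set
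$$b_k=B+\min(k,n-k),\qquad w_k=\lceil Nb_k^{-4}\rceil/N .$$
Put $w_0=1-\sum_{k\ge1}w_k$ and $P_k=w_0+\dots+w_k$. Then
$$b_k^{-4}\le w_k\le b_k^{-4}\big(1+(B+n)^{-2}\big),\qquad\sum_{k\ge1}\sqrt{w_k}=O(1/B).\tag{9}$$
Define
$$z_k=\rho^{-k/2}w_k^\gamma\exp\Big(20\sum_{j=1}^k\sqrt{w_j}\Big),\qquad d_k=z_k\sqrt{\frac{P_k}{w_kP_{k-1}}}.$$
As $B\to\infty$, uniformly in $k$, $n$ and $N$, the ratios $z_{k+1}/z_k$ and $d_{k+1}/d_k$ tend to $\rho^{-1/2}=1.55\ldots$. Fix $B$ so that both lie in $[3/2,2]$, so that $w_0\ge0.99$, and so that $w_k/P_k\le1/100$ for all $k\ge1$.

Block $k$ consists of $Nw_k$ observations with a common score. Let $A_k$ be the union of blocks $0,\dots,k$. Give block $0$ the score $0$, and give block $k\ge1$ the score
$$\mu_{A_{k-1}}+(-1)^{k+1}d_k .$$
Removing block $k$ from $A_k$ then has gain $z_k^2$.

All scores in $A_k$ lie within $d_k$ of $\mu_{A_k}$. This is clear for $k=1$. For $k\ge2$, adding block $k$ moves the mean toward that block by at most $d_k/100$, and $d_{k-1}+d_k/100\le d_k$. It follows that, for $k\ge2$, block $k$ lies beyond all earlier blocks by at least $d_k-d_{k-1}\ge d_1/2$. Blocks $k$ and $k-1$ are then the two extremes of $A_k$.

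*Step 2: the unique oracle partition of $A_k$ removes block $k$.* This holds for $k=1$. Assume it up to $k<n$, so that $Z_{A_j}\le z_j$ for $1\le j\le k$. By reflection, suppose that block $k+1$ lies on the left.

By (5) and (F), it suffices to prove at every breakpoint $v$ of $A_k$ that
$$Z_{A_k}(v)<z_{k+1}h(t),\qquad t=\frac{v}{P_k-v}\cdot\frac{P_{k+1}}{w_{k+1}}.\tag{10}$$
Indeed, (10) gives $Z_{A_{k+1}}(w_{k+1}+v)<z_{k+1}$.

If $v>P_k/2$, then $t\ge100$ and $h(t)>2/3$. Since $Z_{A_k}(v)\le z_k\le\frac23z_{k+1}$, inequality (10) holds.

Now let $v\le P_k/2$. Then $k\ge2$, because the only breakpoint of $A_1$ is $w_0$. Block $k$ is the rightmost block of $A_k$. Apply the reflected form of (5) to its removal, with
$$t'=\frac{P_{k-1}-v}{v}\cdot\frac{P_k}{w_k}\ge\frac{P_k-2w_k}{w_k}\ge\frac1{2w_k}.$$
This gives
$$Z_{A_k}(v)=\frac{\sqrt{t'}\,Z_{A_{k-1}}(v)+z_k}{\sqrt{1+t'}}\le z_{k-1}+z_k\sqrt{2w_k}\le z_{k-1}\big(1+3\sqrt{w_k}\big).\tag{11}$$

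The leftmost block of $A_k$ is block $k-1$. Thus $v\ge w_{k-1}$, and $t\ge r:=w_{k-1}/w_{k+1}$. By (9) and $|b_{k\pm1}-b_k|\le1$,
$$|\log r|\le\frac8{b_k-1}+\frac1{b_k^2}\le\frac9{b_k},\qquad\text{so}\qquad(\log r)^2\le81\sqrt{w_k}.$$
The lower bound in (7) and the definition of $z_k$ yield
$$z_{k+1}h(t)\ge z_{k+1}h(r)\ge z_{k-1}\exp\Big(20\sqrt{w_k}-\tfrac{81}8\sqrt{w_k}\Big)\ge z_{k-1}\big(1+9\sqrt{w_k}\big).$$
Comparison with (11) proves (10).

*Step 3: the remaining leaf.* Every oracle tree passes through $A_n,A_{n-1},\dots,A_1$, so $A_1$ is a leaf at depth $K$. The masses $w_0$, $w_1$ and $w_n$ are bounded below by absolute constants. By (9), $d_1\asymp1$ and $d_n\asymp\rho^{-K/2}$.

The range of the scores is at most $2d_n$. Divide them by $2d_n$ and translate them into $[0,1]$. This does not change the oracle partitions. The two blocks of $A_1$ are now at distance $d_1/(2d_n)\asymp\rho^{K/2}$. Their tied pairs contribute at least $c\rho^{K/2}$ to (1), and separating them would gain at least $c\rho^K$.

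Finally, each split on this path is the unique maximizer among finitely many partitions. A sufficiently small perturbation within $[0,1]$ makes the scores distinct and preserves these splits. Both lower bounds persist with a smaller $c$. Taking $C=(B+2)^6$ completes the proof of Theorem 4. ∎

**Proof of Corollary 6.** In a nonconstant node, any partition that thresholds the scores has gain at least $\varepsilon^2/(2N)$. Under the stated condition this exceeds $\rho^K/4$. All leaves are therefore constant, and the regret is zero.

For the converse, take the scores above before the perturbation, with $N=(B+K+1)^6$. By Steps 1 and 3, their smallest positive gap has order $\rho^{K/2}$. Hence $\log_{1+\sqrt2}(N/(2\varepsilon^2))=K+O(\log K)$. ∎

### D Proof of Theorem 7

Take $\eta=0$. We first bound a single leaf. By concavity, for almost every $u$,
$$-\frac{S_A(u)}{P_A-u}\le S_A'(u)\le\frac{S_A(u)}u .$$
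Thus $|S_A'|\le S_A/e_A^2=Z_A/e_A$. Substitute $a=\log o_A(u)$, for which $da=du/e_A(u)^2$. Then
$$SS(A)=\int_0^{P_A}(S_A')^2\le\int_{\mathbb R}\min\big\{\alpha(A)^2e^{2\gamma a},\,\beta(A)^2e^{-2\gamma a}\big\}\,da=\frac{\Phi(A)}\gamma .$$
At depth $K$, Proposition 3 gives $\Phi(A)\le\rho^K/4$. Shallower leaves are constant. Hence every leaf has $SS(A)\le\rho^K/\sqrt2$.

To sum over leaves, define
$$V(A)=P_A\big(\mu_A-\min_Af\big)\big(\max_Af-\mu_A\big).$$
The inequality of Bhatia and Davis (2000) states that $SS(A)\le V(A)$. It follows by summing $(f_i-\min_Af)(\max_Af-f_i)\ge0$ over $A$.

Let $(L,R)$ be an oracle partition of $A$. Put
$$p=P_L/P_A,\qquad d=\mu_R-\mu_L,\qquad a=\mu_L-\min_Af,\qquad b=\max_Af-\mu_R .$$
Every score is at least as close to its own child's mean as to the other mean, since otherwise reassigning it would reduce the loss. Therefore $\max_Lf-\mu_L\le d/2$ and $\mu_R-\min_Rf\le d/2$. It follows that
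$$V(L)\le\tfrac12P_A\,pad,\qquad V(R)\le\tfrac12P_A(1-p)bd,\qquad V(A)=P_A\big(a+(1-p)d\big)(pd+b).$$
The Cauchy–Schwarz inequality gives
$$\sqrt{V(L)}+\sqrt{V(R)}\le\sqrt{P_A/2}\,\Big(\sqrt a\sqrt{pd}+\sqrt{(1-p)d}\sqrt b\Big)\le\sqrt{V(A)/2}.$$

The root has $V\le1/4$, and constant nodes have $V=0$. Iterating over the levels yields $\sum_A\sqrt{SS(A)}\le\frac122^{-K/2}$ for the leaves. Multiplying by $\max_A\sqrt{SS(A)}\le\rho^{K/2}$ proves the second bound.

The lower bounds follow from Theorem 4(2), because $SS(A)$ is at least the oracle gain of $A$. ∎

### E Proof of Lemma 8

List $A$ in increasing order of $\theta$, breaking ties uniformly at random. The expectation of the polygon in (3) is $C_{A,\theta}$. Each such polygon lies below $S_A$, so $H=S_A-C_{A,\theta}\ge0$. Writing $\theta^{(i)}=\theta(\boldsymbol x_i)$, formula (3) also gives
$$\int_0^{P_A}H=\frac1{2N^2}\sum_{\substack{i<j\\ i,j\in A}}\Big\{|f_j-f_i|-(f_j-f_i)\operatorname{sgn}\big(\theta^{(j)}-\theta^{(i)}\big)\Big\}\le\frac{\mathcal R(\theta)}4 .$$

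The slopes of both curves lie in $[\mu_A-1,\mu_A]$. Thus $H$ is $1$-Lipschitz, and it vanishes at both ends. If its maximum is $H_*$, its graph lies above a triangle of height $H_*$ and base $2H_*$. Hence $H_*^2\le\mathcal R(\theta)/4$. ∎

### F Proof of Theorem 9

*Step 1: the noise event.* At most $2Nq$ nonempty subsets of $[N]$ have the form $\{\theta_k\le c\}$ or $\{\theta_k>c\}$, and $[N]$ is one of them. Every node, and each side of every candidate at depth less than $K$, is an intersection of $K$ such sets. This deterministic family has at most $(2Nq)^K$ members.

Let $\bar\epsilon_U$ be the mean error on $U$. For a fixed nonempty $U$, the Gaussian tail bound gives
$$\Pr\big(|\bar\epsilon_U|>\xi/\sqrt{P_U}\big)\le2(2Nq)^{-2K}.$$
With probability at least $1-1/N$, we therefore have
$$|\bar\epsilon_U|\le\xi/\sqrt{P_U}\tag{12}$$
for every nonempty member of the family. We work on this event, which is sure when $\sigma=0$.

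*Step 2: every CART split is $\eta$-oracle.* Let $A$ have depth less than $K$, and let $(U,U')$ be a candidate. The square roots of its gains for $y$ and for $f$ differ by at most
$$e_A(P_U)\,|\bar\epsilon_U-\bar\epsilon_{U'}|\le\xi\Big(\sqrt{P_{U'}/P_A}+\sqrt{P_U/P_A}\Big)\le\sqrt2\,\xi .$$
Let $z^2$ be the gain for $f$ of the split chosen by CART, with $z=0$ if CART stops at $A$. Every candidate then has gain for $f$ at most $(z+2\sqrt2\xi)^2$.

Let $\theta$ be a feature, or the negative of one, with $\mathcal R(\theta)=\delta$. Negation does not change the candidate partitions. By (2) and $e_A\le1/2$, we have $C_{A,\theta}\le ze_A+\sqrt2\xi$ at every vertex of $C_{A,\theta}$. Concavity of $e_A$ extends this to the whole interval. Lemma 8 now gives
$$S_A\le ze_A+\eta .\tag{13}$$

*Step 3: pairs in the same leaf.* By (13), a leaf of depth less than $K$ has $\zeta(A)=0$. By Proposition 3, a leaf of depth $K$ has $\zeta(A)\le\frac12\rho^{K/2}+\sqrt{K\eta}$. Since $S_A\le\zeta(A)e_A+\eta$, inequality (4) bounds the total contribution of these pairs by
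$$\frac{5\pi}8\Big(\tfrac12\rho^{K/2}+\sqrt{K\eta}\Big)+5\eta\le\rho^{K/2}+2\sqrt{K\eta}+5\eta .\tag{14}$$

*Step 4: pairs in different leaves.* Let an internal node $A$ have children $L,R$, labeled so that $\mu_L\le\mu_R$. Let $a$ be the $|L|$-th smallest score in $A$. Then
$$S_A(P_L)=(\mu_A-a)P_L+\frac1N\sum_{i\in A}(a-f_i)_+,\qquad s_A(L)=(\mu_A-a)P_L+\frac1N\sum_{i\in L}(a-f_i).$$
By (2) and (13), their difference is at most $\eta$. That is,
$$\frac1N\sum_{i\in L}(f_i-a)_++\frac1N\sum_{j\in R}(a-f_j)_+\le\eta .$$
Since $(f_i-f_j)_+\le(f_i-a)_++(a-f_j)_+$, we obtain
$$\frac1{N^2}\sum_{i\in L,\,j\in R}(f_i-f_j)_+\le P_A\eta .\tag{15}$$
The masses of the internal nodes sum to at most $K$, so the right sides of (15) sum to at most $K\eta$.

Take two leaves $D\subset L$ and $E\subset R$ that are separated at $A$. Use $|f_j-f_i|=(f_j-f_i)+2(f_i-f_j)_+$. The summands of (1) over $D\times E$, divided by $N^2$, add up to
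$$\frac2{N^2}\sum_{i\in D,\,j\in E}(f_i-f_j)_++P_DP_E(\mu_E-\mu_D)\big\{1-\operatorname{sgn}(\bar y_E-\bar y_D)\big\}.$$
The last term is positive only if $\mu_E>\mu_D$ and $\bar y_E\le\bar y_D$. It is therefore at most $2P_DP_E(|\bar\epsilon_D|+|\bar\epsilon_E|)$.

Now sum over all pairs of leaves. There are at most $2^K$ leaves, so $\sum_D\sqrt{P_D}\le2^{K/2}$. By (12) and (15), the total contribution to $\mathcal R(\hat g_K)$ is at most
$$\frac{2N}{N-1}\Big(2K\eta+2\xi\sum_D\sqrt{P_D}\Big)\le5K\eta+5\cdot2^{K/2}\xi .\tag{16}$$

*Step 5: conclusion.* Adding (14) and (16) gives
$$\mathcal R(\hat g_K)\le\rho^{K/2}+2\sqrt{K\eta}+10K\eta+5\cdot2^{K/2}\xi .$$
If $\sqrt{K\eta}\le1/4$, this implies the theorem. Otherwise, $\sum_{i<j}|f_i-f_j|\le N^2/4$ gives $\mathcal R(\hat g_K)\le N/(N-1)\le5/4<5\sqrt{K\eta}$. ∎
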